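\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\NSGA}{\mbox{NSGA-II}\xspace}
\newcommand{\SMS}{\mbox{SMS-EMOA}\xspace}
\newcommand{\omm}{\textsc{OneMaxMin}}
\newcommand{\Lin}{\textsc{Lin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy
\title{The Degree of Conflict Governs the Runtime of Multiobjective Evolutionary Algorithms on Linear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees on the time that multiobjective evolutionary algorithms (MOEAs) need to cover a Pareto front usually grow with the largest number of mutually incomparable solutions. For two linear objectives, this number can be exponential even without any conflict.

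This paper analyzes all bi-objective linear functions on $n$ bits with $k$ conflicting bits and arbitrary real weights. For fixed $k$, we prove that the GSEMO covers the full Pareto front in expected $O(n^4+n^{\lfloor k/2\rfloor})$ function evaluations. The exponent is asymptotically tight, as some instances need $\Omega(n^{k/2-O(\sqrt{k\log k})})$ evaluations. With uniform crossover, the runtime is $O(2^kn^4+(k+1)8^k)$ for all $k$. The \NSGA and the \SMS have analogous guarantees with a population size of $O(2^kn^4)$.

In contrast, the \oea can need $\Omega(n^{k-1})$ evaluations for a single Pareto front point, whichever concave scalarization or penalty function singles out this point. On another linear instance, which all three MOEAs solve in $O(k^4n)$ evaluations, it needs $e^{\Omega(k)}$ evaluations even with restarts and adaptively chosen scalarizations.

A brief discussion extends the upper bound for the mutation-based GSEMO to any fixed number of objectives.
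\end{abstract}

\section{Introduction}
Multiobjective evolutionary algorithms (\emph{MOEAs}) are recommended for problems whose objectives conflict. Zheng~\cite{Zhe24} drew two theoretical questions from this recommendation. How does the runtime of an MOEA depend on the degree of conflict? And are MOEAs provably better than the scalarization and $\eps$-constraint approaches, which solve a series of single-objective problems?

He studied both questions on $\omm_k$, a pair of linear functions with weights $\pm1$ that disagree in $k$ of the $n$ bits. Several MOEAs cover its Pareto front in expected $O(\max\{k,1\}n\ln n)$ function evaluations. A well-tuned $\eps$-constraint approach has the same bound, so the proven advantage over this approach is one of convenience. Moreover, as the conclusion of~\cite{Zhe24} points out, the analysis rests on a special property of the benchmark: at most $k+1$ solutions are mutually incomparable.

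This property fails for general weights. Two linear functions without any conflicting bit can have $\binom{n}{\lfloor n/2\rfloor}$ mutually incomparable solutions (Lemma~\ref{lem:anti}). The \oea optimizes every linear function in expected time $O(n\log n)$~\cite{DJW02}, but we know of no polynomial bound for the GSEMO on an arbitrary pair of them, even if $1^n$ is the optimum of both.

This paper answers the two questions for the class $\Lin_k$ of \emph{all} bi-objective linear functions with $k$ conflicting bits. Let $K\le 2^k$ be the number of different contributions that the conflicting bits can make to the objective value.

For the first question, we will show that the population of the GSEMO regulates its own size. Over the entire run, it exceeds $2K$ in only $O(Kn^4)$ iterations in expectation, whatever the weights are (Lemma~\ref{lem:pop}). This gives an expected runtime of
\[
O\big(Kn^4+K(k+1)n^{\lfloor k/2\rfloor}\big)
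\]
(Theorem~\ref{thm:gsemo}). For every fixed large $k$, we will prove a worst-case lower bound of $\Omega(n^{k/2-O(\sqrt{k\log k})})$ (Theorem~\ref{thm:lower}). Hence the worst-case runtime exponent of the GSEMO is $(\frac12-o(1))k$. The lower bound builds on a linear problem with a Pareto optimum at Hamming distance $(\frac12-o(1))k$ from all other Pareto optima (Corollary~\ref{cor:iso}). Uniform crossover removes $k$ from the exponent of $n$, and the runtime becomes polynomial for all $k=O(\log n)$. Analogous upper bounds hold for the \NSGA and the \SMS with a population size of $O(Kn^4)$, outside an event of probability $2^{-n}$ (Theorem~\ref{thm:nsga}).

For the second question, we consider the \oea on an arbitrary concave function of the two objectives, which may be chosen with full knowledge of the instance. This covers all non-MOEA reformulations in~\cite{Zhe24}. Its worst-case exponent is at least $k-1$ (Theorem~\ref{thm:trap}), about twice that of the GSEMO. On individual instances the gap is exponential in $k$, and restarts do not close it (Corollary~\ref{cor:restart} and Theorem~\ref{thm:easy}).

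Section~\ref{sec:pre} gives the preliminaries and the related work, and Section~\ref{sec:lin} introduces $\Lin_k$. Section~\ref{sec:scal} treats the non-MOEA approaches, and Section~\ref{sec:moea} the MOEAs. The lower bound for the GSEMO is proved in Section~\ref{sec:tight}. Section~\ref{sec:many} briefly considers more objectives, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $[a..b]=[a,b]\cap\Z$, and $|x|_1$ is the number of ones in a bitstring $x$. We always assume $n\ge2$.

\subsection{Bi-objective Pseudo-Boolean Optimization}
We maximize $f=(f_1,f_2):\{0,1\}^n\to\R^2$. A solution $x$ \emph{weakly dominates} $y$ if $f_j(x)\ge f_j(y)$ for both $j$, and \emph{dominates} $y$ if in addition $f(x)\ne f(y)$. Two solutions are \emph{incomparable} if neither weakly dominates the other. Solutions that no solution dominates are \emph{Pareto optima}, and their values form the \emph{Pareto front}. The \emph{runtime} of an MOEA is the number of function evaluations until its population covers the front.

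\emph{Standard bit mutation} flips each bit independently with probability $1/n$. It generates a given string at Hamming distance $r\ge1$ with probability at least $1/(en^r)$.

\subsection{Literature Review}
Antipov, K\"otzing, and Radhakrishnan~\cite{AKR24} defined conflicting bits for general linear functions. Their runtime bound, like those in~\cite{LTZ04,GL10,Zhe24} for linear benchmarks, concerns weights $\pm1$. The usual analyses bound the population by the size of a largest incomparable set; see~\cite{WD24} for a general treatment. Recent work on exact fronts of spanning tree problems restricts the weights to few values~\cite{TSN26}. Doerr, Krejca, and Opris~\cite{DKO25} studied the population dynamics of the GSEMO on classic benchmarks in order to prove lower bounds.

Our upper bounds use two classic ideas. One is the partition of a linear function into fitness levels by sums of its sorted weights~\cite{Weg02}. The other is to count the mutations spent on each part of a partition, which goes back to Laumanns, Thiele, and Zitzler~\cite{LTZ04}.

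Multiobjective models can be exponentially faster than particular single-objective formulations of covering problems~\cite{FHHNW10,QYZ15}, and knapsack instances can trap the \oea with penalty functions~\cite{ZH07}. Our separations hold against all concave reformulations at once. Exponential speed-ups of MOEAs through crossover are known for nonlinear royal road functions~\cite{DOS24}.

Pareto sets of knapsack problems need not be connected~\cite{GKR11}, although local search works well on them in experiments~\cite{LPF13}. We determine asymptotically how isolated a Pareto optimum can be. The additive problem behind this is related to a theorem of Lev, Nagy, and Pach~\cite{LNP21}: if every element of a finite nonempty set in an abelian group is a sum of two others, then some nonempty subset sums to zero. Theorem~\ref{thm:sums} shows that sums of many elements behave differently.

\section{$\Lin_k$}\label{sec:lin}
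This section introduces the problem class and a partition of its search space. The notion of conflict is that of~\cite{AKR24}.

\begin{definition}
Let $f(x)=(\sum_{i=1}^na_ix_i,\sum_{i=1}^nb_ix_i)$ with real weights. Bit $i$ is \emph{conflicting} if $a_ib_i<0$. The class $\Lin_k$ consists of all such $f$ with exactly $k$ conflicting bits, and $k$ is the \emph{degree of conflict}.
\end{definition}

Up to an additive constant, $\omm_k$ belongs to $\Lin_k$. The following lemma shows why its analysis does not carry over.

\begin{lemma}\label{lem:anti}
Some $f\in\Lin_0$ has $\binom{n}{\lfloor n/2\rfloor}$ mutually incomparable solutions.
\end{lemma}
\begin{proof}
Let $a_i=2^n+2^{i-1}$ and $b_i=2^n-2^{i-1}$. On the strings with $\lfloor n/2\rfloor$ ones, $f_1+f_2$ is constant and $f_1$ is injective.
\end{proof}

All our algorithms treat the two bit values symmetrically. For the upper bounds, we may therefore assume $a_i>0>b_i$ on the set $I_c$ of conflicting bits and $a_i,b_i\ge0$ elsewhere. Let
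\[
c(x)=\sum_{i\in I_c}(a_i,b_i)x_i,\qquad
\Delta(x)=(\Delta_1(x),\Delta_2(x))=\sum_{i\notin I_c}(a_i,b_i)(1-x_i).
\]
Then $f(x)$ equals $c(x)-\Delta(x)$ plus a constant. Let $K\le2^k$ be the number of values of $c$. We call $x$ \emph{saturated} if $\Delta(x)=(0,0)$. Every Pareto optimum is saturated, and the saturated solutions have $K$ different objective values.

The next lemma is the classic fitness level argument for linear functions.

\begin{lemma}\label{lem:level}
Let $w_1,\dots,w_n\ge0$ and $D(x)=\sum_iw_i(1-x_i)$. Let $s_\ell$ be the sum of the $\ell$ smallest weights, and call $\min\{\ell\in[0..n]\mid D(x)\le s_\ell\}$ the \emph{level} of $x$. Then $x$ has level $0$ iff $D(x)=0$, and a lower level implies a strictly smaller value of $D$. If the level of $x$ is positive, then flipping a suitable zero of $x$ lowers it.
\end{lemma}
\begin{proof}
The first two claims follow from the definition. Let $x$ have level $\ell\ge1$. As $D(x)>s_{\ell-1}$, it has a zero outside the $\ell-1$ lightest positions. The weight there is at least $s_\ell-s_{\ell-1}$, so flipping this zero gives $D\le s_{\ell-1}$.
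\end{proof}

Let $\ell_j(x)$ be the level of $x$ w.r.t.\ $\Delta_j$. A \emph{cell} is the set of all solutions with a given triple $(c(x),\ell_1(x),\ell_2(x))$. A cell may contain exponentially many incomparable solutions, but each of its members is at most two flips away from a solution that weakly dominates the whole cell.

\begin{lemma}\label{lem:cell}
There are at most $K(n+1)^2$ cells, and a set of mutually incomparable solutions meets at most $K(2n+1)$ of them. For $x$ in a cell $C$, the following holds.
\begin{itemize}
\item[(1)] For $j\in\{1,2\}$, some $x^{(j)}$ at Hamming distance at most one from $x$ weakly dominates $x$ and has $f_j(x^{(j)})\ge f_j(y)$ for all $y\in C$.
\item[(2)] If $x$ is not saturated, then some $x^+$ at Hamming distance one or two from $x$ dominates all $y\in C$.
\end{itemize}
\end{lemma}
\begin{proof}
The number of cells is clear. Consider two different cells with the same values of $c$ and of $\ell_1-\ell_2\in[-n..n]$. One of them has both levels lower, so its members dominate those of the other. This gives the second bound.

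If $\ell_j(x)=0$, let $x^{(j)}=x$. Otherwise, let $x^{(j)}$ result from the flip in Lemma~\ref{lem:level}. This flip sets a non-conflicting bit to one, so it harms neither objective, and it gives $\Delta_j(x^{(j)})<\Delta_j(y)$ for all $y\in C$. This proves (1). For (2), let $x^+$ be the bitwise OR of $x^{(1)}$ and $x^{(2)}$, and note that at least one level is positive.
\end{proof}

\section{Difficulty of the Scalarization and $\eps$-Constraint Approaches}\label{sec:scal}
This section proves two lower bounds that hold however carefully the single-objective problems are designed.

\subsection{The Approaches}
\begin{definition}
A \emph{scalarization} is a function $u:\R^2\to\R$ such that $u(p)<u(q)$ implies $u(p)<u(p')$ for all $p'\ne p$ on the line segment from $p$ to $q$.
\end{definition}
Every concave function is a scalarization. Examples are the weighted sums, the negated Tchebycheff distances to a fixed reference point, and the penalty functions $p_1+r\min\{0,p_2-\eps\}$, $r>0$, of the $\eps$-constraint approach.

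The \oea on $u\circ f$ starts with a uniformly random solution. In each iteration, it creates one offspring by standard bit mutation and keeps it if it is not worse. As in~\cite{Zhe24}, a run is terminated when it reaches an optimum of its single-objective problem.

Both of our instances have the form $f=(v,-v)$, where $v$ is linear with $k$ nonzero weights. All solutions are then Pareto optimal. Write $U(t)=u(t,-t)$, and fix a value $v^*$ of $v$ that maximizes $U$ among all values of $v$. The definition gives
\begin{equation}\label{eq:uni}
U(t)<U(v^*)\ \Longrightarrow\ U(t)<U(t')\ \text{ for all } t'\ne t \text{ between } t \text{ and } v^*.
\end{equation}

\begin{definition}
For $k\ge3$, the function $f^A=(v,-v)\in\Lin_k$ has $k-3$ weights $3$ and one each of the weights $6k+1$, $6k-1$, and $-(9k-9)$.

For $k\ge100$, the function $f^B=(v,-v)\in\Lin_k$ has $\lceil k/2\rceil$ \emph{light} bits of weight $k$ and $\lfloor k/2\rfloor$ \emph{heavy} bits of weight $\beta=k\lfloor k/100\rfloor+1$.

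In both cases, the other $n-k$ bits (if any) have weight zero.
\end{definition}

\begin{lemma}\label{lem:inst}
For $f^A$ and $f^B$, the value $v(x)$ determines how many bits of each nonzero weight are one. We have $K\le8k$ for $f^A$ and $K\le(k+1)^2$ for $f^B$. For $f^A$, no conflicting bit is one if $v(x)=0$, and exactly $k-1$ are one if $v(x)=\pm1$. These three values are attained.
\end{lemma}
\begin{proof}
For $f^B$, the number of heavy ones is $v(x)\bmod k$, and the number of light ones follows.

For $f^A$, let $i\in[0..k-3]$ be the number of ones of weight $3$. If $v\equiv\pm1\pmod 3$, then of the two bits of weights $6k+1$ and $6k-1$, only that of weight $6k\pm1$ is one. Depending on the last bit, $(v\mp1)/3-i$ is $2k$ or $-k+3$. If $v\equiv0\pmod3$, then both or none of these two bits are one, and $v/3-i$ is $-3k+3$, $0$, $k+3$, or $4k$. In each list, the numbers differ by more than $k-3$. All claims follow.
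\end{proof}

\subsection{Solving the Constructed Problems}
We first consider a single run.

\begin{theorem}\label{thm:trap}
Let $3\le k\le n$. Let $u$ be any scalarization whose only maximizer on the Pareto front of $f^A$ is $(0,0)$. Then the \oea on $u\circ f^A$ needs at least $2^{-k}n^{k-1}$ iterations in expectation to reach this point.
\end{theorem}
\begin{proof}
With probability $2^{-k}$, the run starts with the better of the values $v=1$ and $v=-1$ (ties broken arbitrarily). By~\eqref{eq:uni}, every value with $|v|\ge2$ is then rejected. By Lemma~\ref{lem:inst}, reaching $v=0$ requires flipping $k-1$ given bits in one iteration, which has probability at most $n^{-(k-1)}$.
\end{proof}

Theorem~\ref{thm:trap} does not rule out that restarts help. On $f^B$, almost every run fails.

\begin{theorem}\label{thm:robust}
There are constants $\gamma>0$ and $k_0$ such that the following holds for all $k_0\le k\le n$ and all scalarizations $u$. With probability at least $1-e^{-\gamma k}$, the \oea on $u\circ f^B$ evaluates no solution with $v=z:=\beta\lfloor k/4\rfloor$ within $n^{\gamma k}$ iterations.
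\end{theorem}
\begin{proof}
Let $\delta=10^{-4}$ and $L=\lfloor k/100\rfloor$, and let $k$ be large, so that $\beta\ge k^2/200\ge k$. We cut off the run after $n^{\delta k/2}$ iterations. Let $i$ and $j$ be the numbers of light and heavy ones. Then $v=ki+\beta j$, and $v=z$ requires $i=0$.

A \emph{state} is a non-optimal current solution of the run. By~\eqref{eq:uni} and elitism, we have the following property.
\begin{itemize}
\item[$(*)$] Of two states on the same side of $v^*$, the later one is at least as close to $v^*$.
\end{itemize}
A \emph{step} is an iteration that flips a conflicting bit. The other iterations can be ignored. A \emph{push} is a step that flips exactly one conflicting bit, this bit is heavy, and the flip changes $v$ in the direction of $v^*$ (possibly passing it). We claim that the following events all hold with probability $1-e^{-\Omega(k)}$, uniformly in $u$.
\begin{itemize}
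\item[(E1)] Initially, $|i-k/4|\le\delta k$ and $|j-k/4|\le\delta k$.
\item[(E2)] No iteration flips more than $\delta k$ conflicting bits.
\item[(E3)] The first $L$ steps flip at most $k/20$ conflicting bits in total.
\item[(E4)] If the run has at least $L$ steps, then at least $5\delta k$ of the first $L$ are pushes.
\end{itemize}
(E1) follows from the Chernoff bound. (E2) fails with probability at most $n^{\delta k/2}2^kn^{-\delta k}\le2^{-k}$. Let $F$ be the number of conflicting bits flipped in a step. Conditioning on the first flipped one gives $E[2^F]\le2(1+1/n)^k\le2e$. By Markov's inequality, (E3) fails with probability at most $(2e)^L2^{-k/20}\le(e/16)^{k/100}$. Given (E1), and as long as at most $k/20$ conflicting bits have been flipped, there are at least $k/6$ heavy zeros and $k/6$ heavy ones. A step flips a given conflicting bit and no other with probability at least $\frac{1/(en)}{k/n}=\frac1{ek}$. Hence each such step is a push with conditional probability at least $1/(6e)>1/17$. Since $L/17>k/1800$ and $5\delta k=k/2000$, the Chernoff bound proves the claim.

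Assume (E1) to (E4). Up to step $L$, all evaluated solutions have
\begin{equation}\label{eq:ilow}
i\ge k/4-\delta k-k/20>0.
\end{equation}
It remains to consider the states after step $L$ and their offspring.

\emph{Case 1: all pushes among the first $L$ steps start at distance at least $\beta$ from $v^*$.} By~\eqref{eq:uni}, each of them is accepted and reduces the distance by $\beta$. Let $v_0$ be the initial value, and assume $v_0>v^*$, the other case being symmetric. By (E2), the first state below $v^*$ is within $\delta k\beta$ of $v^*$. By $(*)$, at most $\delta k$ of these pushes start below $v^*$, so at least $4\delta k$ start above it. Again by $(*)$, the value $v^*$ and all states after step $L$ are at most $v_0-4\delta k\beta$. Their offspring are at most $v_0-3\delta k\beta$. However, (E1) gives $|v_0-z|\le k^2+(\delta k+1)\beta\le2\delta k\beta$. Thus $z$ is not evaluated.

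\emph{Case 2: one of these pushes starts at distance less than $\beta$ from $v^*$.} Its parent and its offspring lie on different sides of $v^*$, both at distance less than $\beta$. Every later state is at least as good as both, so it lies between them by~\eqref{eq:uni}. For the states after step $L$, let $\xi=(ki-v^*)/\beta$, and let $\theta\in[0,1)$ be its fractional part. Since $\xi$ and $(v-v^*)/\beta$ differ by the integer $j$, we have $\theta=(v-v^*)/\beta$ above $v^*$ and $\theta=1+(v-v^*)/\beta$ below $v^*$. By $(*)$, $\theta$ is non-increasing along the states above $v^*$ and non-decreasing along those below.

A step changes $\xi$ by at most $\delta k^2/\beta<1/3$. Suppose that $\xi$ drops by $4$ or more from its value after step $L$. Then it crosses three intervals $[m,m+1)$, $m\in\Z$, one after the other. In each, it visits the upper, the middle, and the lower third in this order. Two of these three states are on the same side of $v^*$, and as $\theta$ decreases between them, they are above $v^*$. So, along the states above $v^*$, $\theta$ moves to a lower third of $[0,1)$ three times. This is impossible for a non-increasing sequence.

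Hence $i$ drops by less than $4\beta/k\le k/25+1$. With~\eqref{eq:ilow}, all states have $i>\delta k$. By (E2), no offspring has $i=0$.
\end{proof}

\begin{corollary}\label{cor:restart}
Let $k_0\le k\le n$. Consider any method that performs runs of the \oea on scalarizations of $f^B$, each from a new random solution, and chooses the scalarizations and the run lengths adaptively. With probability at least $1-e^{-\gamma k/2}$, its first $e^{\gamma k/2}$ evaluated solutions do not cover the Pareto front.
\end{corollary}
\begin{proof}
These evaluations belong to at most $e^{\gamma k/2}$ runs, each of length at most $e^{\gamma k/2}\le n^{\gamma k}$. Apply Theorem~\ref{thm:robust} to each run, conditional on the history before it, and take a union bound.
\end{proof}

\section{Multiobjective Evolutionary Algorithms}\label{sec:moea}
We now show that the MOEAs solve $f^A$ and $f^B$ efficiently, and then analyze them on all of $\Lin_k$.

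\subsection{Algorithm Descriptions}
All three algorithms start with uniformly random solutions and create each offspring independently as follows. A first parent is chosen uniformly at random from the population $P$. With a constant probability $p_c\in[0,1)$, a second parent is chosen independently in the same way, and \emph{uniform crossover} takes each bit from a random one of the two. The resulting string, or else the first parent, undergoes standard bit mutation. The mutation-based algorithms have $p_c=0$.

The GSEMO~\cite{Gie03} starts with one solution and creates one offspring per iteration. If no member of $P$ dominates the offspring, it replaces all members that it weakly dominates and joins $P$.

The \NSGA~\cite{DPAM02} has $N$ individuals and creates $N$ offspring per iteration. It keeps the best $N$ of these $2N$ individuals, first by non-dominated sorting and then by crowding distance. For the latter, each front is sorted by each objective. The first and the last individual receive $+\infty$, every other one receives the normalized difference between its two neighbors, and the two contributions are added.

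The \SMS~\cite{BNE07} has $\mu$ individuals and creates one offspring per iteration. From the last front of the non-dominated sorting, it removes an individual with the smallest hypervolume contribution. The reference point is strictly smaller than all objective values in both components.

\subsection{Runtime Analyses}
We say that an iteration has a \emph{loss} if the next population misses a value that is non-dominated among all solutions generated so far. The GSEMO never has a loss. For the other algorithms, we recall the argument of~\cite{ZD23,ZD24}.

\begin{lemma}\label{lem:sur}
As long as the generated solutions have at most $N/4$ (\NSGA) or at most $\mu$ (\SMS) non-dominated values, no loss occurs.
\end{lemma}
\begin{proof}
By induction, these values are exactly the values in the first front of the combined parents and offspring. In this front, individuals of equal value are consecutive in both sortings of the \NSGA. Thus at least one and at most four of them have a positive crowding distance, and all such individuals survive. The \SMS removes a dominated individual if there is one. Otherwise, some value occurs twice among the $\mu+1$ individuals, and exactly the individuals with a repeated value have contribution zero.
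\end{proof}

\begin{theorem}\label{thm:easy}
On $f^A$ and $f^B$, the expected runtime is $O(K^2n)$ for the GSEMO, $O(NKn)$ for the \NSGA with $N\ge4K$, and $O(\mu Kn)$ for the \SMS with $\mu\ge K$. For $N,\mu=\Theta(K)$, all bounds are $O(k^2n)$ on $f^A$ and $O(k^4n)$ on $f^B$.
\end{theorem}
\begin{proof}
There are only $K$ objective values, so no loss occurs and the GSEMO has $|P|\le K$. By Lemma~\ref{lem:inst}, the values correspond to the points of a grid, whose coordinates count the ones of each nonzero weight. Until the front is covered, some present grid point has a missing neighbor. Each offspring finds this neighbor with probability at least $(1-p_c)/(en|P|)$. At most $K$ such successes are needed.
\end{proof}

For general $f\in\Lin_k$, the number of objective values gives no useful bound. The following lemma takes its place for the GSEMO.

\begin{lemma}\label{lem:pop}
In an infinite run of the GSEMO on any $f\in\Lin_k$, the expected number of iterations that start with $|P|>2K$ is at most $2eK(n+1)^2n^2/(1-p_c)$.
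\end{lemma}
\begin{proof}
Let $C$ be a cell of unsaturated solutions. Whenever the first parent $x$ lies in $C$, the offspring is the solution $x^+$ of Lemma~\ref{lem:cell} with probability at least $(1-p_c)/(en^2)$. From then on, $P$ always contains a solution that weakly dominates $x^+$, and hence never again a member of $C$. So the first parent lies in $C$ in at most $en^2/(1-p_c)$ iterations in expectation. Summing over the cells, it is unsaturated in at most $eK(n+1)^2n^2/(1-p_c)$ iterations in expectation.

The population contains at most $K$ saturated solutions. If $|P|>2K$, then the first parent is unsaturated with probability more than $1/2$. The claim follows.
\end{proof}

The populations of the \NSGA and the \SMS can contain many duplicates, so we need an argument that does not depend on how parents are chosen.

\begin{lemma}\label{lem:arch}
Let $f\in\Lin_k$. Consider any algorithm that generates each solution either uniformly at random or by applying standard bit mutation to a string of its choice. With probability at least $1-2^{-n}$, there is no time at which the solutions generated so far have more than $10Kn^4$ non-dominated values.
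\end{lemma}
\begin{proof}
Call a generated solution \emph{novel} if no earlier one weakly dominates it. There are at most $2^n$ novel solutions. Let $A_t$ be the set of novel solutions among the first $t$ that none of the first $t$ dominates. It contains exactly one solution for each non-dominated value.

Fix a cell $C$ and let $Y_t=|A_t\cap C|$. Call the $(t+1)$-st solution \emph{raising} if it is novel and lies in $C$, and \emph{halving} if it dominates at least half of $A_t\cap C$. Only a raising solution can increase $Y_t$, and only by one. A halving solution gives $Y_{t+1}\le Y_t/2+1$.

Suppose that $y$ would be raising. Every member of $A_t\cap C$ is then worse than $y$ in some objective. If at least half of them are worse in $f_2$, then $y^{(1)}$ from Lemma~\ref{lem:cell} would be halving. Otherwise, $y^{(2)}$ would be. So every raising string is within Hamming distance one of a halving string. Given the history, the distribution $\pi$ of the next solution satisfies $\pi(y)\le(n-1)\pi(y')$ for Hamming neighbors $y,y'$. Hence
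\[
\Pr[\text{raising}]\le(1+n(n-1))\Pr[\text{halving}]\le n^2\Pr[\text{halving}].
\]
Conditional on being raising or halving, a solution is thus halving with probability at least $1/(n^2+1)$.

Let $\rho=2n^3$, and suppose that $Y$ exceeds $2\rho$ for the first time at $t_1$. Let $t_0<t_1$ be the last time at which $Y$ increased from $\rho+1$ to $\rho+2$. The $t_0$-th solution is novel and lies in $C$. Among the solutions $t_0+1,\dots,t_1$, at least $\rho-1$ are raising and none is halving.

For each $s\in[1..2^n]$, consider the $s$-th novel solution and its cell. The probability that it is followed by $\rho-1$ raising solutions before any halving one is at most $\exp(-\frac{\rho-1}{n^2+1})\le e^{-3n/2}$. As $2^ne^{-3n/2}\le2^{-n}$, with probability at least $1-2^{-n}$ no cell ever contains more than $4n^3$ members of $A_t$. By Lemma~\ref{lem:cell}, we then have $|A_t|\le4n^3K(2n+1)\le10Kn^4$ for all $t$.
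\end{proof}

The next lemma estimates the progress made while the population is small and nothing is lost.

\begin{lemma}\label{lem:prog}
Let $f\in\Lin_k$, and let $B$ be $2K$ for the GSEMO, $N$ for the \NSGA, and $\mu$ for the \SMS. Count the evaluations in those iterations that start with $|P|\le B$, with the front not yet covered, and with no earlier loss. Their expected number is $O(Bn^2+B(k+1)n^{\lfloor k/2\rfloor})$. If $p_c>0$, it is also $O(Bn^2+B^2(k+1)2^k)$.
\end{lemma}
\begin{proof}
Suppose that each offspring in a counted iteration achieves some goal with probability at least $p$, where $p\le1/B$. Then this goal costs at most $2/p$ counted evaluations in expectation. For the \NSGA, this uses $1-(1-p)^N\ge Np/2$.

Choose $\eta>0$ so small that $\varphi=f_1+\eta f_2$ has positive weights on all conflicting bits. All weights of $\varphi$ are then non-negative, and its maximizers are the saturated solutions whose conflicting bits are all one. Without a loss, the maximum of $\varphi$ on $P$ does not decrease. Apply Lemma~\ref{lem:level} to the weights of $\varphi$. While the lowest level in $P$ is positive, each offspring has a lower level with probability at least $(1-p_c)/(enB)$. Hence $P$ contains a maximizer of $\varphi$ after $O(Bn^2)$ counted evaluations in expectation. Symmetrically, this holds for a saturated solution whose conflicting bits are all zero. We call these two solutions the \emph{extremes}. Solutions of both kinds remain in $P$ until a loss occurs.

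Now let $s\ge1$ front points be missing, and fix a Pareto optimum for each. Any saturated solution with the same conflicting bits has the same value. On the conflicting bits, each of the $s$ optima is within Hamming distance $\lfloor k/2\rfloor$ of an extreme, and for at least $s/2$ of them it is the same extreme. Mutating this extreme, an offspring finds a missing point with probability at least $(1-p_c)s/(2eBn^{\lfloor k/2\rfloor})$.

Uniform crossover of the two extremes gives a saturated solution with uniformly random conflicting bits, and mutation leaves it unchanged with probability at least $1/4$. So the success probability is also at least $p_cs/(4B^22^k)$. Both claims follow from $\sum_{s=1}^{2^k}1/s\le k+1$.
\end{proof}

Adding the bounds of Lemmas~\ref{lem:pop} and~\ref{lem:prog} gives the runtime of the GSEMO.

\begin{theorem}\label{thm:gsemo}
For all $k\in[0..n]$ and $f\in\Lin_k$, the expected runtime of the GSEMO is $O(Kn^4+K(k+1)n^{\lfloor k/2\rfloor})$. If $p_c>0$, it is also $O(Kn^4+K^2(k+1)2^k)$, and thus $O(2^kn^4+(k+1)8^k)$. The hidden constants depend only on $p_c$.
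\end{theorem}

\begin{theorem}\label{thm:nsga}
Let $k\in[0..n]$ and $f\in\Lin_k$. Consider the \NSGA with population size $B\ge40Kn^4$ or the \SMS with population size $B\ge10Kn^4$. With probability at least $1-2^{-n}$, no loss ever occurs. Conditional on this event, the expected runtime is $O(Bn^2+B(k+1)n^{\lfloor k/2\rfloor})$. If $p_c>0$, it is also $O(Bn^2+B^2(k+1)2^k)$.
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:sur} and~\ref{lem:arch}. If no loss occurs, the runtime is $B$ plus the number counted in Lemma~\ref{lem:prog}. Conditioning on an event of probability at least $3/4$ increases the expectation of this number by a factor of at most $4/3$.
\end{proof}

\subsection{Summary and Comment}
For fixed $k$, the mutation-based GSEMO needs $O(n^{\max\{4,\lfloor k/2\rfloor\}})$ evaluations for the whole front of any instance, whereas the non-MOEA approaches can need $\Omega(n^{k-1})$ for one point. For $k=n$, Corollary~\ref{cor:restart} and Theorem~\ref{thm:easy} give $e^{\Omega(n)}$ against $O(n^5)$. These lower bounds concern runs that start from random solutions. They do not cover methods that pass solutions between subproblems, such as the MOEA/D with nontrivial neighborhoods.

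\section{Tightness of the Exponent $k/2$}\label{sec:tight}
The proof of Lemma~\ref{lem:prog} generates every front point directly from an extreme and ignores all other Pareto optima as stepping stones. This section shows that, in the worst case, they are of almost no help.

\subsection{An Isolated Pareto Optimum}
The key is the following result on subset sums. We write $v(X)=\sum_{i\in X}v_i$.

\begin{theorem}\label{thm:sums}
For every sufficiently large $k$, there are integers $v_1,\dots,v_k$ and $r_k=k/2-O(\sqrt{k\log k})$ with the following property. For every nonempty $X\subseteq[1..k]$, we have $v(X)\ne0$, and there is an $X'\subseteq[1..k]$ with $v(X')=v(X)$ and $|X'|\ge r_k$.
\end{theorem}

We first construct $k$ \emph{items} in a finite group and then lift them to the integers. Let $d=\lceil\sqrt{k/\ln k}\rceil$ and $\lambda=\lceil5\log_2k\rceil$. For large $k$, the prime number theorem gives distinct primes $p_1,\dots,p_d\in[k^4,2k^4]$. The group
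\[
G=\Z_{2d-1}\times\Z_{p_1}\times\dots\times\Z_{p_d}
\]
is cyclic, as the moduli are pairwise coprime. We number its coordinates $0,\dots,d$ and denote the unit vectors by $e_j$. Write $k-d(\lambda+2)=n_1+\dots+n_d$ with $n_j\ge\lfloor k/d\rfloor-\lambda-2$. Each coordinate $j\in[1..d]$ \emph{owns} the following items.
\begin{itemize}
\item It owns $n_j$ \emph{units}, all equal to $e_j$.
\item It owns $\lambda$ \emph{fillers}. They are multiples of $e_j$ with positive integer coefficients whose subset sums are exactly $[0..p_j-2-n_j]$.
\item It owns two of the $2d$ \emph{selectors} $s\in[1..2d]$, which are defined below.
\end{itemize}
The fillers exist because, for $\lambda\le R<2^\lambda$, some $\lambda$ positive integers have exactly the subset sums $[0..R]$. Indeed, use induction with $R'=\max\{\lambda-1,\lfloor R/2\rfloor\}$ and add the number $R-R'$.

Let $\gamma_s=20d^3+4ds^2+s\in[20d^3,40d^3]$, and let $\Gamma_j$ be the sum of $\gamma_s$ over the selectors not owned by $j$. Selector $s$ has the entry $1$ in coordinate $0$. In coordinate $j\ge1$, it has the entry
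\[
\psi_j(s)=\begin{cases}1-3k\Gamma_j,&\text{if $j$ owns $s$,}\\ 3k\gamma_s,&\text{otherwise.}\end{cases}
\]
These entries are chosen so that
\begin{equation}\label{eq:allbut}
\sum_{s'\ne s}\psi_j(s')=1\quad\text{whenever $j$ owns $s$.}
\end{equation}

Let $g\in G$, and let $S$ be a set of selectors with $|S|\equiv g_0\pmod{2d-1}$. Its \emph{remainders} are $y_j(S)=g_j-\sum_{s\in S}\psi_j(s)\in\Z_{p_j}$. The units and fillers of $j$ represent exactly the residues $[0..p_j-2]$, where $0$ requires none of them and $p_j-2$ requires all of them. So $S$ can be completed by units and fillers to a set with sum $g$ iff no remainder is $-1$. We then call $S$ \emph{feasible}.

A remainder in $[n_j..p_j-2-n_j]$ is \emph{flexible}. In this case, \emph{every} set of units of $j$ can be completed by fillers to give this remainder. The other remainders are \emph{rigid}. They are the residues of $[-n_j-1..n_j-1]$ and include $-1$.

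\begin{lemma}\label{lem:group}
No nonempty set of items has sum $0$ in $G$. If a set $X$ of items with sum $g$ is neither empty nor the set of all items, then some feasible $S$ for $g$ has at most one rigid remainder.
\end{lemma}
\begin{proof}
A set with sum $0$ contains $0$ or $2d-1$ selectors. In the first case, all remainders are $0$ and the set is empty. In the second case, \eqref{eq:allbut} gives a remainder $-1$, which is impossible.

For the second claim, let $S_0$ be the set of selectors in $X$. We define at least $2d$ \emph{candidates}, all of size congruent to $|S_0|$ modulo $2d-1$.
\begin{itemize}
\item[(a)] If $S_0=\emptyset$, take the $2d$ sets that miss exactly one selector.
\item[(b)] If $S_0=[1..2d]$, take the $2d$ singletons.
\item[(c)] Otherwise, take $S_0$ and the $|S_0|(2d-|S_0|)\ge2d-1$ sets obtained by exchanging one member of $S_0$ for one non-member.
\end{itemize}

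We first show that each coordinate $j$ is rigid for at most two candidates. Let $\eta(s)=-\Gamma_j$ if $j$ owns $s$, and $\eta(s)=\gamma_s$ otherwise. Extend $\eta$ and $\psi_j$ to sets by summation. Let $j$ be rigid for $S$ and $S'$. Then $\psi_j(S)-\psi_j(S')$ is congruent modulo $p_j$ to an integer of absolute value at most $2k$. It equals this integer, since it is $O(kd^4)=O(k^3)$ and $p_j\ge k^4$. It also differs from $3k(\eta(S)-\eta(S'))$ by at most $2$. Hence $\eta(S)=\eta(S')$.

The numbers $\eta(s)$ are distinct, except that the two selectors owned by $j$ share one. In cases (a) and (b), $j$ is therefore rigid for at most two candidates, and for two only if they correspond to the selectors that $j$ owns.

For case (c), note that a nonzero difference $\eta(s')-\eta(s)$ determines the pair $(\eta(s'),\eta(s))$. Indeed, $\gamma_{s'}-\gamma_s=4d(s'^2-s^2)+(s'-s)$ determines $s'-s$ and $s'^2-s^2$, because $|s'-s|<2d$. (This is the standard parabola construction of a Sidon set.) The remaining differences $\pm(\gamma_s+\Gamma_j)$ are distinct and larger in absolute value. So each nonzero value of $\eta(S)-\eta(S_0)$ belongs to at most two candidates. The value zero belongs only to $S_0$ and possibly to the exchange of the two selectors owned by $j$.

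Next we show that some candidate is feasible. In case (c), $S_0$ is. In cases (a) and (b), suppose that none is. There are $2d$ candidates and $d$ coordinates, so each coordinate $j$ must have the remainder $-1$ for exactly two candidates, namely those of its own selectors. By~\eqref{eq:allbut}, this remainder is $y_j(S_0)-1$ in case (a) and $y_j(S_0)+1$ in case (b). In case (a), all $y_j(S_0)$ are thus $0$, and $X$ is empty. In case (b), all $y_j(S_0)$ are $p_j-2$, and $X$ contains all items. Both were excluded.

Finally, the candidates have at most $2d$ rigid remainders in total, and each infeasible one has at least one. If each feasible one had at least two, the total would exceed the number of candidates, which is at least $2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
Let $Q=|G|$, identify $G$ with $\Z_Q$, and let $\Lambda=2^\lambda Q\ge k^5Q$. The integer $v_i$ of an item is the sum of a \emph{base} and an \emph{offset}.

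Let $E_j\in[0..Q-1]$ represent $e_j$. A unit or filler of $j$ with coefficient $t$ has the base $tE_j$. The base of a selector is its representative in $[0..Q-1]$. All bases together sum to less than $(2dk^4+2d)Q\le\Lambda$.

Let $h=\lfloor k/(2d)\rfloor-\lambda-1$, so that $2h+\lambda\le n_j$. In each coordinate, $h$ units get the offset $\Lambda$, another $h$ units get $-\Lambda$, and $\lambda$ \emph{fine} units get $Q,2Q,\dots,2^{\lambda-1}Q$. All other offsets are $0$. Each $v_i$ represents its item modulo $Q$, so Lemma~\ref{lem:group} gives $v(X)\ne0$ for nonempty $X$.

Let $r_k=(d-2)h-1=k/2-O(k/d+d\lambda)=k/2-O(\sqrt{k\log k})$. If $|X|\ge r_k$, take $X'=X$. Otherwise, apply Lemma~\ref{lem:group} to obtain a feasible $S$ and a coordinate $j_0$ such that all other remainders are flexible. View the remainders as integers $y_j\in[0..p_j-2]$. Every completion of $S$ has the same total base $b\in[0,\Lambda)$, namely that of $S$ plus $\sum_jy_jE_j$, and $b\equiv v(X)\pmod Q$.

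Put $S$ into $X'$, together with any units and fillers of $j_0$ that represent $y_{j_0}$. Their total offset $\omega$ satisfies $|\omega|\le(h+1)\Lambda$. The number $T=v(X)-b-\omega$ is a multiple of $Q$ with
\[
|T|\le(|X|+1)\Lambda+(h+1)\Lambda\le(d-1)h\Lambda .
\]
Write $T=D\Lambda+T'$ with an integer $D$, where $|D|\le(d-1)h$ and $0\le T'<\Lambda$.

The other $d-1$ coordinates own $(d-1)h$ units of offset $\Lambda$ and equally many of offset $-\Lambda$. Add to $X'$ all of one sign and $(d-1)h-|D|$ of the other sign, such that their offsets sum to $D\Lambda$. Add fine units of one of these coordinates with total offset $T'$. As these coordinates are flexible, we can finally add fillers to obtain a completion of $S$. Then $v(X')=b+\omega+T=v(X)$ and $|X'|\ge(d-1)h\ge r_k$.
\end{proof}

From now on, let $v(y)=\sum_{i=1}^kv_iy_i$ with these integers, all of which are nonzero.

\begin{corollary}\label{cor:iso}
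For $n=k$ sufficiently large, some $f\in\Lin_k$ has a Pareto optimum at Hamming distance at least $r_k$ from all other Pareto optima.
\end{corollary}
\begin{proof}
Let $f(y)=(|y|_1+(k+1)v(y),\,|y|_1-(k+1)v(y))$. Solutions with different values of $v$ are incomparable. So $y$ is Pareto optimal iff it has the most ones among the solutions with the same value of $v$. By Theorem~\ref{thm:sums}, $0^k$ is Pareto optimal, and all other Pareto optima have at least $r_k$ ones.
\end{proof}

The constant $1/2$ in $r_k$ is optimal. The two extremes are Pareto optimal, and every solution is within distance $k/2$ of one of them. Each extreme also has a Pareto optimal neighbor, obtained by flipping a bit that loses least in the objective it maximizes, with ties broken by the other objective.

\subsection{Runtime Analysis}
Corollary~\ref{cor:iso} does not yet give a lower bound, because the GSEMO might reach $0^k$ early through solutions that are not Pareto optimal. We add non-conflicting bits that allow it to find all other parts of the front first.

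\begin{theorem}\label{thm:lower}
For every sufficiently large $k$, there is a $c_k>0$ with the following property. For all $n\ge k+2^k+1$, some $f\in\Lin_k$ gives the mutation-based GSEMO an expected runtime of at least $c_kn^{r_k}$, where $r_k=k/2-O(\sqrt{k\log k})$.
\end{theorem}
\begin{proof}
Write a solution as $(y,\alpha,\sigma,z)$ with $y\in\{0,1\}^k$, $\alpha\in\{0,1\}^{2^k}$, $\sigma\in\{0,1\}$, and the remaining bits $z$. The $R=k+2^k+1$ bits $(y,\alpha,\sigma)$ form the \emph{core}. With $W=(k+1)(2^k+1)$, let
\begin{align*}
f_1&=Wv(y)+(k+1)|\alpha|_1+|y|_1+|z|_1/n,\\
f_2&=-Wv(y)+(k+1)\sigma+|y|_1+|z|_1/n.
\end{align*}
Exactly the bits of $y$ are conflicting. A \emph{class} is the set of all solutions with a given value $v(y)$. Solutions in different classes are incomparable. Within a class, $f_1$ orders the solutions lexicographically by $(|\alpha|_1,|y|_1,|z|_1)$, and $f_2$ by $(\sigma,|y|_1,|z|_1)$. Covering the front requires a solution of class $0$, that is, one with $y=0^k$.

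For each nonzero value of $v$, fix a \emph{representative} $y$ with the maximal number of ones. Let $0^k,y^1,\dots,y^{2^k-1}$ be a Gray code, that is, a list of all strings in which consecutive ones are Hamming neighbors. We prescribe a sequence of one-bit mutations, starting from an individual with $(y,|\alpha|_1,\sigma)=(y^1,0,0)$. For $t=1,\dots,2^k-1$, it consists of the following steps.
\begin{itemize}
\item[(i)] Mutate $(y^t,t-1,0)$ to $(y^t,t,0)$.
\item[(ii)] If $t<2^k-1$, mutate $(y^t,t,0)$ to $(y^{t+1},t,0)$.
\item[(iii)] If $y^t$ is a representative, mutate $(y^t,t,0)$ to $(y^t,t,1)$.
\end{itemize}
At the end, for each individual with $\sigma=1$, the remaining bits of $\alpha$ are set to one, one at a time. In total there are at most $3\cdot2^k+4^k$ mutations.

Suppose that the run starts as prescribed and that these are its first iterations that flip a core bit. The strings $y^t$ and $y^{t+1}$ lie in different classes, since all $v_i$ are nonzero. Hence each offspring in (i) and (ii) has a strictly larger $|\alpha|_1$ than all other individuals of its class, and this remains so as long as it is needed as a parent. Each offspring in (iii) is the only individual of its class with $\sigma=1$. So these offspring are accepted, and while they are needed, only their own offspring can remove them. An iteration that flips no core bit can at most replace such an individual by one with the same core. In the final part, each offspring dominates its parent and is accepted. The whole sequence can therefore be carried out.

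Individuals with the same core are comparable, so $|P|\le2^R$. An iteration performs the next prescribed mutation with probability at least $1/(en2^R)$, and it flips some core bit with probability at most $R/n$. Hence the run follows the whole sequence with probability at least
\[
c_k:=2^{-R}(eR2^R)^{-(3\cdot2^k+4^k)}.
\]

Afterwards, class $0$ has not been generated, and every other class contains an individual with $|\alpha|_1=2^k$, $\sigma=1$, and the maximal $|y|_1$ of its class. Only a solution with the same three properties can replace it, and it dominates all solutions of its class with a smaller $|y|_1$. By Theorem~\ref{thm:sums}, all individuals thus have $|y|_1\ge r_k$ until $y=0^k$ is generated. This happens with probability at most $n^{-r_k}$ per iteration.
\end{proof}

Theorems~\ref{thm:gsemo} and~\ref{thm:lower} determine the worst-case exponent of the GSEMO up to an additive $O(\sqrt{k\log k})$. They also show that, as $k$ grows, crossover gives speed-ups of arbitrarily large polynomial order on linear functions. The constant $c_k$ is very small, so Theorem~\ref{thm:lower} is a statement on the expectation for fixed $k$ and not on typical runs.

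\section{Brief Discussion of More Objectives}\label{sec:many}
For $m$ linear objectives, call a bit conflicting if it has a positive weight in one objective and a negative weight in another. Define $c$, $K$, $\Delta$, and saturated solutions as in Section~\ref{sec:lin}.

\begin{theorem}
Let $m\ge2$ be a constant. On any $m$ linear objectives with $k$ conflicting bits, the expected runtime of the GSEMO is $O(Kn^{2m}+K(k+1)n^{\lfloor(1-1/m)k\rfloor})$.
\end{theorem}
\begin{proof}
With one level per objective, there are at most $K(n+1)^m$ cells, and $x^+$ in Lemma~\ref{lem:cell} needs at most $m$ flips. The proof of Lemma~\ref{lem:pop} then shows that $|P|>2K$ holds in $O(Kn^{2m})$ iterations in expectation.

For each $j$, let $\varphi_j$ be a linear combination of all objectives with positive coefficients. Choose it so close to $f_j$ that every nonzero weight of $f_j$ keeps its sign, and such that no conflicting bit has weight zero. Its maximizers are the saturated solutions with one particular string $z^j$ of conflicting bits. As in Lemma~\ref{lem:prog}, maximizers of all $\varphi_j$ are present after $O(Kn^2)$ iterations with $|P|\le2K$ in expectation.

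Each conflicting bit takes both values among $z^1,\dots,z^m$. So every string of conflicting bits agrees with some $z^j$ in at least $k/m$ positions. If $s$ front points are missing, at least $s/m$ of them can thus be generated from the same maximizer with at most $\lfloor(1-1/m)k\rfloor$ flips. Summing the waiting times over $s\le2^k$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}
On bi-objective linear problems, the degree of conflict governs the worst-case runtime of the GSEMO, regardless of the weights and of the number of incomparable solutions. The runtime exponent is $(\frac12-o(1))k$ with mutation alone and at most $4$ with uniform crossover. It is at least $k-1$ for the \oea on scalarized or penalized problems, and on some instances the MOEAs are exponentially faster than these approaches even with restarts.

Several questions remain open. We do not know whether the term $n^4$ is necessary, or whether the GSEMO solves every conflict-free linear problem in time $O(n\log n)$. Our population sizes for the \NSGA and the \SMS are far above practical values, and it would be useful to know whether $O(K)$ individuals suffice. For $m\ge3$ objectives, the leading constant of the exponent lies between $1/2$ (by repeating an objective) and $1-1/m$, and its exact value is unknown.

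\end{document}
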